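\documentclass[11pt, reqno]{amsart}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hT}{\widehat{T}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title[Value Iteration with Alpha Decay and Arbitrary Costs]
{On the Convergence of Value Iteration with Alpha Decay and Arbitrary
Transaction Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

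\begin{document}

\begin{abstract}
We consider the multi-period trading problem of Ma and Smith, in which an asset
is held long or short, the last $k$ values of a signal predict its return, and
each change of position costs $c$. They proposed a value iteration algorithm and
proved that it converges, from suitable symmetric initial data, for $k=2$,
Gaussian signals, a small cost and a weak lagged signal. We show that from any
symmetric initial data the error is halved every $k-1$ iterations, for every
$k$, every cost, every symmetric signal distribution and every odd forecast. In
this class the rate is optimal for $k=2$, and the number of iterations is
optimal within a factor of two for all $k$. Without symmetry, one halving can
take $e^{\Omega(c^2)}$ iterations. We remove this obstruction with a scalar
correction, which leads to an algorithm that halves the error every $16(k-1)$
iterations with no symmetry assumption. We also treat autoregressive signals,
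continuous holdings and several assets.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Multi-period portfolio selection}
This paper strengthens the convergence theorem of Ma and Smith
\cite[Theorem 2.2]{MS}. Their algorithm computes the no-trade zone of a manager
who pays for each trade and whose information loses its value over several
periods. We find that its speed can be bounded in terms of the lifespan of the
information alone. Our contributions are: (i) a sharp contraction estimate, free
of the smallness assumptions of \cite{MS} and uniform in the cost, the forecast
and the signal distribution (Theorem \ref{thm main}); (ii) global convergence
when the policy in use is one iteration out of date (Theorem \ref{thm delayed});
(iii) a corrected algorithm whose rate remains uniform when the symmetry between
long and short is dropped (Theorem \ref{thm balanced}).

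We first recall some earlier work. The single-period theory of Markowitz
\cite{Mar} was extended to dynamic trading by Merton \cite{Mer} and others, and
Magill and Constantinides \cite{MC} added proportional costs. G\^arleanu and
Pedersen \cite{GP} solved a model with decaying signals and quadratic costs. For
linear costs and a capped position, de Lataillade, Deremble, Potters and
Bouchaud \cite{LDPB} derived the optimal threshold rule for a scalar Markov
predictor. They reduced the Bellman equation to a recursion for the difference
between the values of the long and short positions. We use their reduction
throughout.

The closest work is \cite{MS}. There the forecast is $\rho_0X_t+\rho_1X_{t-1}$
with Gaussian $X_t$. The convergence proof requires both $c$ and $\rho_1/\rho_0$
to be small. It also requires the initial data to be symmetric, with a boundary
whose slope is close to that of the naive policy. The simulations in \cite{MS},
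on the other hand, show the largest gains when $\rho_1/\rho_0$ is large. We are
not aware of later work on this algorithm.

There is also a general theory of value iteration for the average reward. White
\cite{Wh} and Federgruen, Schweitzer and Tijms \cite{FST} obtained geometric
convergence from contraction in the span seminorm. Recently, Zurek and Chen
\cite{ZC} obtained geometric rates for finite models in terms of a condition
number of the Bellman equation. Such bounds hold for all initial data and
reflect the mixing of the \emph{controlled} chain. In our problem that chain
forgets its position only when a trade is triggered, which can take a time
exponential in $c^2$; see Proposition \ref{prop slow}. Our rates in (i) and
(iii) involve only the memory of the \emph{signal}.

\subsection{Our model}
Let the signals $X_t$ be IID random vectors in $\R^d$, let $k\ge2$, and put
\[
  w=k-1,\qquad Z_t=(X_t,\dots,X_{t-k+1}),\qquad V_t=(X_t,\dots,X_{t-k+2}).
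\]
Thus $V_t$ consists of the $w$ signals that will still matter in the next
period. The price movement is
\begin{equation}\label{eq model}
  Y_t=r(Z_t)+\varepsilon_t ,
\end{equation}
where $\varepsilon_t$ is independent centered noise and the \emph{forecast} $r$
is a Borel function with $\E|r(Z_t)|<\infty$. A change of position costs $c>0$,
and we write $b=c/2$. We single out two cases.
\begin{enumerate}[label=\textbullet]
\item The model is \emph{symmetric} if $X_t$ and $-X_t$ have the same law and
$r$ is odd.
\item The model is \emph{linear Gaussian} if $X_t\sim\mathcal N(0,1)$ and
$r(x)=\rho_0x_0+\dots+\rho_{k-1}x_{k-1}$ with real coefficients and
$\rho_{k-1}\ne0$.
\end{enumerate}
The second case is contained in the first. The model analyzed in \cite{MS} is
linear Gaussian with $k=2$.

\subsection{Goal}
We want to bound the number of iterations needed to reach a given accuracy,
uniformly over the parameters, and to show that the bound cannot be much
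improved. As in \cite{MS}, integrals are taken to be exact, and discretization
is not discussed.

\subsection{Outline}
Section \ref{sec prelim} sets up the decision process and the algorithm, and
states the main theorem. Section \ref{sec asym} treats models without symmetry,
including the extensions proposed at the end of \cite{MS}. Section
\ref{sec concl} lists what remains open. The convergence proofs are in Appendix
\ref{sec conv}.

\section{Preliminaries}\label{sec prelim}

All functions are Borel. We write $\nu$ for the law of $V_t$, and $\nu(\phi)$,
$\sd(\phi)$, $\|\phi\|_1$, $\|\phi\|_2$ for the mean, standard deviation and
norms of $\phi$ under $\nu$. The norm $\|\cdot\|_\infty$ is the supremum over
all points, and $\spn(h)=\sup h-\inf h$. We write $\E_v$ for expectation given
$V_0=v$. For $x=(x_0,\dots,x_{k-1})$ we put $x'=(x_0,\dots,x_{k-2})$, so that
$Z_t'=V_t$.

\subsection{Markov Decision Process}

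\begin{definition}[States and controls]
A state is a pair $(x,q)$, where $x$ lists the last $k$ signals and
$q\in\{\pm1\}$ is the position. A control is a new position $u\in\{\pm1\}$. The
next state is $((X,x'),u)$, where $X$ is a fresh signal.
\end{definition}

\begin{definition}[Policy and reward]
A policy $\pi$ chooses $q_{t+1}$ from the history up to time $t$. It is
stationary if $q_{t+1}=\mu(Z_t,q_t)$ for a fixed function $\mu$. The one-period
and average rewards are
\[
  g(x,q,u)=u\,r(x)-b|u-q|,\qquad
  J_\pi=\limsup_{N\to\infty}\frac1N\sum_{t=k}^{k+N-1}\E\,g(Z_t,q_t,q_{t+1}).
\]
We write $\lambda^*=\sup_\pi J_\pi$, and call $\lambda^*-J_\pi$ the \emph{loss}
of $\pi$.
\end{definition}

The sum starts at $t=k$ only to make every term integrable from every initial
state. Lemma \ref{lem verify} shows that $\lambda^*$ does not depend on that
state.

\subsection{Dynamic programming solution}
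We begin with the linear Gaussian model. For $h$ of at most linear growth, set
\begin{gather*}
  P_\mu h(x,q)=\E\,h\big((X,x'),\mu(x,q)\big),\\
  \B_\mu h(x,q)=g(x,q,\mu(x,q))+P_\mu h(x,q),\qquad \B h=\max_\mu\B_\mu h.
\end{gather*}
A policy $\mu$ is \emph{greedy} for $h$ if $\B_\mu h=\B h$. The choice between
the two controls depends on $h$ only through
\[
  \phi_h(v)=\tfrac12\,\E\big[h((X,v),1)-h((X,v),-1)\big].
\]
Indeed, for $\phi=\phi_h$ the following policy is greedy:
\begin{equation}\label{eq policy}
  \mu_\phi(x,q)=1\quad\Longleftrightarrow\quad r(x)+\phi(x')+bq\ge0 .
\end{equation}
Its no-trade zone lies between the two graphs $x_{k-1}=G(x',\pm1)$, where
\begin{equation}\label{eq G}
  G(x',q)=-\frac1{\rho_{k-1}}\Big(\sum_{j<k-1}\rho_jx_j+\phi(x')+bq\Big).
\end{equation}
For $k=2$ this is formula (10) of \cite{MS}.

The algorithm of \cite{MS} maintains a bias function $h^n$ and a boundary $G^n$,
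which determines a policy $\mu^n$. Put $\phi^n=\phi_{h^n}$. The new boundary
$G^{n+1}$ is \eqref{eq G} with $\phi=\phi^n$, so that $\mu^{n+1}=\mu_{\phi^n}$.
Up to an additive constant, the new bias function is one of
\begin{align}
  h^{n+1}&=\B_{\mu^{n+1}}h^n &&\text{(synchronized update)},\label{eq sync}\\
  h^{n+1}&=\B_{\mu^{n}}h^n &&\text{(delayed update)}.\label{eq delay}
\end{align}

\begin{remark}
Both updates occur in \cite{MS}. The description in their Section 2.2, read
literally, is \eqref{eq delay}. Their proof concerns \eqref{eq sync}, because it
assembles $h^{n+1}$ from a function of one variable and the \emph{new} boundary,
through their (20) and (21). We take the updates from the underlying Bellman
relations, since the expanded formulas contain misprints: the sign of the last
term of their (22), and a factor $1/(2\rho_1)$ missing from their (24).
\end{remark}

The update \eqref{eq sync} is $h^{n+1}=\B h^n$. Let
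$\chi(A)=\max(-b,\min(b,A))$. Checking the three ranges of $A$ gives
\begin{equation}\label{eq max}
  \max_{u=\pm1}\big(uA-b|u-q|\big)=q\,\chi(A)+(|A|-b)^+ .
\end{equation}
Hence $\phi_{\B h}=T\phi_h$, where
\begin{equation}\label{eq T}
  T\phi(v)=\E_v\,\chi\big(r(Z_1)+\phi(V_1)\big).
\end{equation}
This is the recursion of \cite[equation (2)]{LDPB}, written for our signals. It
is meaningful in every model \eqref{eq model}, and the algorithm becomes:
\begin{enumerate}
\item Choose $\phi^0$.
\item Given $\phi^n$, output the policy $\mu_{\phi^n}$ and set
$\phi^{n+1}=T\phi^n$.
\end{enumerate}
The initial data allowed in \cite{MS} give an odd $\phi^0$. The choice
$\phi^0=0$ gives the naive policy, which maximizes the immediate reward.

\begin{theorem}\label{thm main}
Let the model be symmetric, with any $k\ge2$ and $c>0$. Then
\[
  \|T^{k-1}\phi-T^{k-1}\psi\|_\infty\le\tfrac12\|\phi-\psi\|_1
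  \le\tfrac12\|\phi-\psi\|_\infty
\]
for all bounded odd $\phi,\psi$. The operator $T$ has exactly one odd fixed
point $\phi^*$, and the policy $\mu_{\phi^*}$ is optimal. For every odd
$\phi^0$, bounded or not,
\begin{equation}\label{eq rate}
  \|\phi^n-\phi^*\|_\infty\le c\,2^{-\lfloor (n-1)/(k-1)\rfloor}\qquad(n\ge1).
\end{equation}
In the linear Gaussian model with $k=2$, the boundary $G^*$ given by $\phi^*$
satisfies
\begin{equation}\label{eq rateG}
  \|G^n-G^*\|_\infty\le\frac{c}{|\rho_1|}\,\theta^{\,n-2}\qquad(n\ge2)
\end{equation}
with $\theta=\frac12$. If $\rho_0,\rho_1>0$, one may take
$\theta=\min\{\frac12,\,c/(\sqrt{2\pi}\rho_0)\}$.
\end{theorem}

The rate is sharp in the following sense.

\begin{proposition}\label{prop sharp}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $k=2$, let $X_t=\pm1$ with equal probabilities, and let
$r(x)=\rho(x_0+x_1)$ with $\rho\ge b$. If $\phi^0=0$, then
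$\|\phi^n-\phi^*\|_1=2^{-n}b/3$ for all $n$.
\item For every $k\ge2$ and $c>0$ there are a symmetric model with Gaussian
signals and an odd $\phi^0$ such that $\|\phi^0-\phi^*\|_\infty=b$ and
$\|\phi^n-\phi^*\|_1\ge b\,4^{-n/k}$ for all $n$.
\end{enumerate}
\end{proposition}

Thus, over symmetric models, the worst-case number of iterations needed to
reduce the error by a factor $2^{j}$ lies between $kj/2$ and $(k-1)j$. The two
bounds agree for $k=2$. The forecast in (b) is not linear.

The delayed update needs a separate argument, since algorithms that evaluate an
outdated policy can fail to converge; see \cite{BY}. Here it converges globally,
and symmetric data give the same exponential bound.

\begin{theorem}\label{thm delayed}
Consider the linear Gaussian model with any $k$, $c$ and
$\rho_0,\dots,\rho_{k-1}$. Let $h^0$ have at most linear growth and let $\mu^0$
be any stationary policy. Under either \eqref{eq sync} or \eqref{eq delay},
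$G^n$ converges to the optimal boundary $G^*$ uniformly and exponentially fast.
If $h^0(-x,-q)=h^0(x,q)$ and $\mu^0(-x,-q)=-\mu^0(x,q)$ for almost every $x$,
then
\[
  \|G^n-G^*\|_\infty=O\big(2^{-n/(k-1)}\big)\qquad(n\to\infty),
\]
with a constant depending on the model and the initial data.
\end{theorem}

\section{Optimal policy without symmetry}\label{sec asym}

\subsection{Balanced iteration}
A drift in the price, a fee for holding a short position, or a skewed signal
destroys the symmetry. Theorem \ref{thm main} does not survive this. It already
fails when only the initial data are asymmetric.

\begin{proposition}\label{prop slow}
Consider the linear Gaussian model with $k=2$, and put
$s^2=(|\rho_0|+|\rho_1|)^2+\rho_1^2$. If $\phi^0=\phi^*+c/4$, then
\[
  \|\phi^n-\phi^*\|_1\ge\frac c4\Big(1-n\,e^{-c^2/(32s^2)}\Big).
\]
\end{proposition}

The slowly decaying error here is nearly constant. We show that a single scalar
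equation per iteration removes the difficulty in every model.

In this subsection we also allow signals with infinite lifespan. Let $V_t$ be
any stationary Markov chain on a Borel space, with law $\nu$. Let
$Z_t=(V_t,V_{t-1})$ and $Z_t'=V_t$, and let $r(Z_t)$ be integrable. Rewards,
$\mu_\phi$ and $T$ are defined as before, with the chain started from $\nu$.

\begin{definition}[Memory]
The signal has \emph{memory} $\tau=m/(1-\varrho)$, where $m\ge1$ is an integer
and $0\le\varrho<1$, if
\[
  \Cov\big(f(V_0),f(V_m)\big)\le\varrho\,\Var f(V_0)
  \quad\text{for all bounded }f.
\]
\end{definition}

The model \eqref{eq model} has memory $k-1$, since $V_0$ and $V_w$ are
independent. A vector of independent Gaussian AR(1) signals with coefficients in
$[0,\alpha]$, $\alpha<1$, has memory $1/(1-\alpha)$, as one sees by expanding
$f$ in Hermite polynomials. This covers any combination of fast and slow signals
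of that kind.

\begin{definition}[Balancing]
A bounded function $\phi$ is \emph{balanced} if $\nu(T\phi)=\nu(\phi)$. For any
bounded $\phi$, the function
\begin{equation}\label{eq shift}
  t\longmapsto \E\,\chi\big(r(Z_1)+\phi(V_1)+t\big)-\nu(\phi)-t
\end{equation}
is continuous and nonincreasing, and runs from $+\infty$ to $-\infty$. Let
$t(\phi)$ be its zero of least modulus. We put $\hat\phi=\phi+t(\phi)$, which is
balanced, and $\hT\phi=T\hat\phi$.
\end{definition}

In a symmetric model every bounded odd function is balanced. So $\hT$ agrees
with the algorithm of \cite{MS} in their setting. Low-rank corrections of value
iteration are a classical device \cite{BC}. What matters about \eqref{eq shift}
is that it makes the nonlinear iteration nonexpansive in a Hilbert norm, with a
condition number that does not involve $c$ or $r$.

By a \emph{cycle} started at $\phi$ we mean the $N=\lceil16\tau\rceil$ steps
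\begin{equation}\label{eq cycle}
  \psi_0=\phi,\qquad
  \psi_{j+1}=\frac1{j+2}\,\psi_0+\frac{j+1}{j+2}\,\hT\psi_j\quad(0\le j<N),
\end{equation}
with output $\psi_N$. This is Halpern's iteration. The idea of restarting it
under an error bound is taken from \cite{Dia, ZC}.

\begin{theorem}\label{thm balanced}
Let the signal have memory $\tau$, and let the integrable forecast $r$ and the
cost $c>0$ be arbitrary. Then $T$ has a fixed point $\phi^*$, any two fixed
points differ $\nu$-a.e.\ by a constant, and $\mu_{\phi^*}$ is optimal. For all
bounded $\phi$ and $\psi$ the following hold.
\begin{enumerate}[label=(\alph*)]
\item Loss, residual and error are related by
\[
  \lambda^*-J_{\mu_{\hat\phi}}\le2\|T\hat\phi-\hat\phi\|_2
  \le4\sd(\phi-\phi^*)\le16\tau\|T\hat\phi-\hat\phi\|_2 .
\]
\item Each cycle reduces $\sd(\phi-\phi^*)$ by at least half. If $\phi$ is
obtained from $0$ by $n$ cycles, the loss of $\mu_{\hat\phi}$ is at most
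$2c\,2^{-n}$.
\item In the model \eqref{eq model}, the plain iteration of $\hT$ is also a
uniform contraction:
\[
  \sd(\hT^w\phi-\hT^w\psi)\le\cos^{2w}\!\Big(\frac\pi{4w}\Big)\sd(\phi-\psi).
\]
For $k=2$ the factor is $\frac12$.
\item In the model \eqref{eq model}, if $p=\Prob(|r(Z_1)|>2c)>0$ and
$|\phi|\le b$, then
$\|T^w\hat\phi-\phi^*\|_\infty\le p^{-1/2}\sd(\phi-\phi^*)$.
\end{enumerate}
\end{theorem}

So $O(k\log(c/\epsilon))$ iterations give a loss of at most $\epsilon\le c/2$ in
every model \eqref{eq model}. For $k=2$ the optimal factor $\frac12$ is
recovered without symmetry.

\subsection{Continuous holdings and several assets}
Ma and Smith ask about holdings in an interval. Let the holding be
$p_t\in[-1,1]$, and let the reward be
\begin{equation}\label{eq cont}
  p_{t+1}r(Z_t)-F(p_{t+1})-b|p_{t+1}-p_t|,
\end{equation}
where the risk penalty $F\in C^1[-1,1]$ is convex. Following Guo and Tomecek
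\cite{GT}, we split the holding into levels $y\in(-1,1)$. Level $y$ is a
long/short problem with forecast $r-F'(y)$. These problems are in general not
symmetric, but Theorem \ref{thm balanced} is uniform over them.

\begin{corollary}\label{cor cont}
Let the signal have memory $\tau$. For each $y$, obtain $\phi_y$ from $0$ by $n$
cycles with the forecast $r-F'(y)$. Let $q^y_t$ follow $\mu_{\hat\phi_y}$, with
$q_0^y=1$ exactly when $y<p_0$. Then the holdings
$p_t=\frac12\int_{-1}^1q_t^y\,dy$ have loss at most $2c\,2^{-n}$ for the reward
\eqref{eq cont}.
\end{corollary}

They also ask about several assets. Here we obtain exponential convergence,
though not at a uniform rate. Let $X_t$ be standard Gaussian in $\R^d$, let
positions range over a finite set $Q$ of portfolios, and let
\begin{equation}\label{eq multi}
  g(x,q,u)=R_u(x)-C(q,u).
\end{equation}
The expected returns $R_u$, $u\in Q$, are distinct linear forms. The function
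$C:Q\times Q\to\R$ is arbitrary and may include both trading costs and risk. The
operators $P_\mu$, $\B_\mu$, $\B$ and the updates \eqref{eq sync},
\eqref{eq delay} are as before, with $\mu^{n+1}$ any greedy policy for $h^n$.

\begin{proposition}\label{prop multi}
For the reward \eqref{eq multi} there is a function $h^*$ of at most linear
growth with $\B h^*=h^*+\lambda^*$. Under either update, for every $\mu^0$ and
every $h^0$ of at most linear growth, $\spn(h^n-h^*)\to0$ exponentially fast.
The loss of $\mu^{n+1}$ is at most $\spn(h^n-h^*)$.
\end{proposition}

For the synchronized update this follows from the classical argument of
\cite{Wh, FST}. The delayed update is the new part.

\section{Conclusion}\label{sec concl}
For a single asset, the rate at which the optimal no-trade zone can be computed
depends only on the memory of the signal. With symmetry, the algorithm of
\cite{MS} achieves such a rate as it stands. Without symmetry, it does so after
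balancing. We leave three questions open.

1. \emph{The exact rate.} For $k\ge3$ the worst rate per iteration over
symmetric models lies between $4^{-1/k}$ and $2^{-1/(k-1)}$. We do not know its
value, nor the worst rate within the linear Gaussian family.

2. \emph{The delayed update.} We do not know whether the constant in Theorem
\ref{thm delayed} can be chosen as uniformly as the one in \eqref{eq rate}.

3. \emph{Several assets.} The rate that we prove in Proposition \ref{prop multi}
depends on the costs. It would be of interest to find a form of balancing that
removes this dependence.

\appendix
\section{Convergence analysis}\label{sec conv}

\subsection{Two lemmas}
Both lemmas hold for the model \eqref{eq model} and for the Markov signals of
Section \ref{sec asym}.

\begin{lemma}\label{lem linear}
For bounded $\phi,\psi$ we have $T\phi-T\psi=K(\phi-\psi)$, where
\begin{equation}\label{eq K}
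\begin{gathered}
  Ke(v)=\E_v\big[a(Z_1)e(V_1)\big],\\
  a(x)=\int_0^1\one\big\{|r(x)+s\phi(x')+(1-s)\psi(x')|<b\big\}\,ds\in[0,1].
\end{gathered}
\end{equation}
The operator $T$ is monotone, is nonexpansive for $\|\cdot\|_\infty$ and
$\|\cdot\|_1$, and has a fixed point.
\end{lemma}

\begin{proof}
The function $\chi$ is Lipschitz with derivative $\one_{(-b,b)}$ almost
everywhere, which gives \eqref{eq K}. Monotonicity and nonexpansiveness follow
from $0\le a\le1$ and stationarity. Since $|T\phi|\le b$ for every $\phi$, the
sequence $T^n(-b)$ is nondecreasing and bounded. Its pointwise limit is a fixed
point by dominated convergence.
\end{proof}

We call $a$ the \emph{multiplier} of the pair $\phi,\psi$.

\begin{lemma}\label{lem verify}
Let $\phi$ be bounded and $A_t=r(Z_t)+\phi(V_t)$. Let $\Lambda$ be the
stationary mean of $(|A_t|-b)^+$, and put
$\epsilon_N=\|T\phi-\phi\|_1+2\|\phi\|_\infty/N$. Then the average
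\[
  \frac1N\sum_{t=k}^{k+N-1}\E\,g(Z_t,q_t,q_{t+1})
\]
is at most $\Lambda+\epsilon_N$ under every policy, and at least
$\Lambda-\epsilon_N$ under $\mu_\phi$. In particular,
\[
  \lambda^*-J_{\mu_\phi}\le2\|T\phi-\phi\|_1 .
\]
If $\phi$ is a fixed point, then $\mu_\phi$ is optimal and $\lambda^*=\Lambda$.
\end{lemma}

\begin{proof}
By \eqref{eq max},
\[
  g(Z_t,q_t,q_{t+1})\le(|A_t|-b)^++q_t\chi(A_t)-q_{t+1}\phi(V_t),
\]
with equality under $\mu_\phi$. The position $q_t$ is known at time $t-1$, so
$\E[q_t\chi(A_t)]=\E[q_tT\phi(V_{t-1})]$. For $t\ge k$ the variables $Z_t$ and
$V_{t-1}$ have their stationary laws. (For Markov signals this holds for all
$t\ge1$, and the first index of the sum is immaterial.) Hence the last
expectation differs from $\E[q_t\phi(V_{t-1})]$ by at most $\|T\phi-\phi\|_1$.
After this replacement the terms containing $\phi$ telescope.
\end{proof}

\subsection{The symmetric case}

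\begin{proposition}\label{prop half}
In the model \eqref{eq model}, let $\phi,\psi$ be bounded and $e=\phi-\psi$.
Then
\[
  \|T^w\phi-T^w\psi\|_\infty\le\tfrac12\big(\|e\|_1+|\nu(e)|\big).
\]
\end{proposition}

\begin{proof}
Let $a_j$ be the multiplier of $T^j\phi,T^j\psi$. By Lemma \ref{lem linear} and
the Markov property,
\[
  (T^w\phi-T^w\psi)(v)=\E_v\Big[e(V_w)\prod_{t=1}^{w}a_{w-t}(Z_t)\Big].
\]
The product lies in $[0,1]$, and $V_w=(X_w,\dots,X_1)$ has law $\nu$ for every
$v$. So the right side lies between $-\nu(e^-)$ and $\nu(e^+)$. Finally,
$\max\{\nu(e^+),\nu(e^-)\}=\frac12(\|e\|_1+|\nu(e)|)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm main}]
Since $\chi$ and $r$ are odd and the signals are symmetric, $T$ maps odd
functions to odd functions bounded by $b$. A bounded odd function has mean zero,
so Proposition \ref{prop half} gives the contraction estimate. By Banach's
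theorem, $T^w$, and hence $T$, has a unique fixed point among bounded odd
functions. Every fixed point is bounded by $b$, and Lemma \ref{lem verify} gives
optimality. Now \eqref{eq rate} follows from $\|\phi^1-\phi^*\|_\infty\le c$ and
nonexpansiveness. By \eqref{eq G},
\begin{equation}\label{eq Gphi}
  \|G^{n+1}-G^*\|_\infty=\|\phi^n-\phi^*\|_\infty/|\rho_{k-1}|,
\end{equation}
which gives \eqref{eq rateG} with $\theta=\frac12$.

Suppose now that $k=2$ and $\rho_0,\rho_1>0$. Then
\begin{equation}\label{eq T2}
  T\phi(v)=\E\,\chi\big(\rho_0X+\phi(X)+\rho_1v\big)
\end{equation}
is nondecreasing in $v$ for every $\phi$. Hence, for $n\ge1$, every convex
combination $\psi$ of $\phi^n$ and $\phi^*$ is nondecreasing. The set
$\{y:|\rho_0y+\psi(y)+\rho_1v|<b\}$ then has diameter at most $c/\rho_0$. So the
multiplier of $\phi^n,\phi^*$ satisfies $\E_va(Z_1)\le c/(\sqrt{2\pi}\rho_0)$,
and the last assertion follows from \eqref{eq K}.
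\end{proof}

\begin{proof}[Proof of Proposition \ref{prop sharp}]
(a) An odd function on $\{\pm1\}$ is determined by $z=\phi(1)$. For $|z|\le b$
we have
\[
  T\phi(1)=\tfrac12\big[\chi(2\rho+z)+\chi(-z)\big]=\tfrac12(b-z).
\]
The fixed point is $b/3$, and each iteration multiplies the error by
$-\frac12$.

(b) Let $X_t\sim\mathcal N(0,1)$. For $v\in\R^w$, let $\gamma(v)$ be the sign of
the first entry of largest modulus, with $\gamma(0)=0$. Define
\begin{gather*}
  A^*(x)=c\,\big[\gamma(x_0,\dots,x_{k-2})-\gamma(x_1,\dots,x_{k-1})\big],\\
  \phi^*(v)=\E_v\,\chi(A^*(Z_1)),\qquad r(x)=A^*(x)-\phi^*(x').
\end{gather*}
These functions are bounded and odd, and $T\phi^*=\phi^*$. Take
$\phi^0=\phi^*+b\gamma$ and put $e_n=\phi^n-\phi^*$, so that $|e_n|\le b$. At
each point either $A^*=0$ or $|A^*|\ge2b$. Therefore
$\chi(A^*+e_n)-\chi(A^*)=e_n\one\{A^*=0\}$, and by induction
\[
  e_n(v)=b\,\gamma(v)\,
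  \Prob\big(\gamma(V_0)=\dots=\gamma(V_n)\mid V_0=v\big).
\]
Let $N$ count the times $t\in\{1,\dots,n\}$ at which the signal of largest
modulus in $V_t$ is not the one in $V_{t-1}$. This happens exactly when the
largest of the $k$ entries of $Z_t$ is the first or the last. So $\E N=2n/k$, as
in the analysis of sliding-window minima in \cite{SWA}. A signal that ceases to
be the largest never becomes so again, so $N+1$ distinct signals are involved.
Given the moduli, their signs are independent and uniform. By Jensen's
inequality,
\[
  \|e_n\|_1=b\,\E\,2^{-N}\ge b\,2^{-2n/k}.\qedhere
\]
\end{proof}

\subsection{The case without symmetry}

\begin{proof}[Proof of Proposition \ref{prop slow}]
By \eqref{eq T2}, which holds for coefficients of any sign, the odd function
$\phi^*$ is $|\rho_1|$-Lipschitz. So $A^*(x)=r(x)+\phi^*(x_0)$ satisfies
$|A^*(x)|\le s|x|$, and
\[
  \Prob\big(|A^*(Z_1)|\ge b/2\big)\le\Prob\big(|Z_1|\ge b/(2s)\big)
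  =e^{-c^2/(32s^2)}.
\]
By Lemma \ref{lem linear}, $e_n=\phi^n-\phi^*$ satisfies $0\le e_n\le b/2$. Thus
the multiplier of $\phi^n,\phi^*$ equals $1$ wherever $|A^*|<b/2$. It follows
that $\nu(e_{n+1})\ge\nu(e_n)-\frac b2e^{-c^2/(32s^2)}$, and we sum over $n$.
\end{proof}

The next two propositions are the main estimates for the balanced iteration.

\begin{proposition}\label{prop nonexp}
For bounded $\phi,\psi$ we have $\sd(\hT\phi-\hT\psi)\le\sd(\phi-\psi)$. In the
model \eqref{eq model}, the estimate in Theorem \ref{thm balanced}(c) holds.
\end{proposition}

\begin{proof}
Fix $n\ge1$. Let $\phi_j,\psi_j$ be the balanced translates of
$\hT^j\phi,\hT^j\psi$. Let $e_j=\phi_j-\psi_j$, and let $a_j$ be the multiplier
of this pair. On the stationary chain define $\xi_0,\dots,\xi_{2n}$ by
\[
  \xi_{2j}=e_j(V_{n-j}),\qquad \xi_{2j+1}=a_j(Z_{n-j})\,e_j(V_{n-j}).
\]
We claim that
\begin{equation}\label{eq firm}
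  \Var\xi_{i+1}\le\Cov(\xi_i,\xi_{i+1})\qquad(0\le i<2n).
\end{equation}
For $i=2j$, balancing gives
$\E\xi_{i+1}=\nu(T\phi_j-T\psi_j)=\nu(e_j)=\E\xi_i$. So \eqref{eq firm} reduces
to $\E[a_j^2e_j^2]\le\E[a_je_j^2]$, which holds. For $i=2j+1$, the variable
$\xi_{i+1}$ equals $\E[\xi_i\mid V_{n-j-1}]$ plus a constant, and
\eqref{eq firm} is an equality.

By the Cauchy--Schwarz inequality, $\Var\xi_i$ is therefore nonincreasing in
$i$. With $n=1$ this is the first assertion.

For the second, take $n=w$. We may assume $\Var\xi_{2w}>0$. Let
$\omega_i\in[0,\pi/2)$ be the angle between $\xi_i$ and $\xi_{i+1}$ for the
inner product $\Cov$. Then \eqref{eq firm} says that
$\sd(\xi_{i+1})\le\cos(\omega_i)\sd(\xi_i)$. The variables $\xi_0$ and
$\xi_{2w}$ are independent, hence orthogonal. The triangle inequality for angles
gives $\sum_i\omega_i\ge\pi/2$. Since $\log\cos$ is concave and decreasing on
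$[0,\pi/2)$, we get $\prod_i\cos\omega_i\le\cos^{2w}(\pi/(4w))$.
\end{proof}

\begin{proposition}\label{prop errorbound}
Let the signal have memory $\tau=m/(1-\varrho)$. If $\phi$ is balanced and
$\phi^*$ is a fixed point of $T$, then
$\sd(\phi-\phi^*)\le4\tau\|\phi-T\phi\|_2$.
\end{proposition}

\begin{proof}
Put $e=\phi-\phi^*$ and $\Delta=\phi-T\phi$, so that $\nu(\Delta)=0$. We may
assume $\sigma=\sd(e)>0$. Let $a$ and $K$ belong to the pair $\phi,\phi^*$. Put
$\Pi_j=a(Z_1)\cdots a(Z_j)$, with $\Pi_0=1$, and $B=1-\Pi_m$. Iterating
$e=Ke+\Delta$ gives
\begin{equation}\label{eq duhamel}
  \E\big[e(V_0)-e(V_m)+Be(V_m)\mid V_0\big]
  =\sum_{j<m}\E\big[\Pi_j\Delta(V_j)\mid V_0\big].
\end{equation}
Let $U_j=(e(V_j)-\nu(e))/\sigma$ and $\gamma=\E[U_0U_m]\le\varrho$. Let
$s=\E[BU_0]/\E B$, with $s=0$ if $\E B=0$. Then
\begin{equation}\label{eq s}
  \E[B(U_0-s)]=0,\qquad s^2\,\E B\le\E[BU_0^2]\le1 .
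\end{equation}
We multiply \eqref{eq duhamel} by $U_0-s$ and take expectations.

On the left, $e(V_0)-e(V_m)$ contributes $\sigma(1-\gamma)$. By \eqref{eq s},
the contribution of $Be(V_m)$ is unchanged if a constant is added to $e(V_m)$.
Using $xy\ge-\frac14(x-y)^2$ and $0\le B\le1$, we find that it equals
\[
  \sigma\,\E\big[B(U_0-s)(U_m-s)\big]\ge-\frac\sigma4\,\E(U_0-U_m)^2
  =-\frac\sigma2(1-\gamma).
\]
So the left side is at least $\sigma(1-\varrho)/2$.

On the right, since $\nu(\Delta)=0$, the $j$th term equals
\[
  \E\big[U_0\Pi_j\Delta(V_j)\big]+s\,\E\big[(1-\Pi_j)\Delta(V_j)\big].
\]
We have $0\le1-\Pi_j\le B\le1$. By the Cauchy--Schwarz inequality and
\eqref{eq s}, this term is at most
$(1+|s|\sqrt{\E B})\|\Delta\|_2\le2\|\Delta\|_2$. Hence
$\sigma(1-\varrho)/2\le2m\|\Delta\|_2$.
\end{proof}

We use the following result of Lieder \cite[Theorem 2.1]{Lie}. Let $S$ be a
nonexpansive map of a Hilbert space with a fixed point $z^*$, and let
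$z_{j+1}=\frac1{j+2}z_0+\frac{j+1}{j+2}Sz_j$. Then
\begin{equation}\label{eq lieder}
  \|z_N-Sz_N\|\le\frac{2\|z_0-z^*\|}{N+1}\qquad(N\ge1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm balanced}]
Existence and optimality are in Lemmas \ref{lem linear} and \ref{lem verify}.
Fixed points are balanced, so $\hT\phi^*=\phi^*$, and uniqueness up to a
constant follows from Proposition \ref{prop errorbound}.

(a) The first inequality follows from Lemma \ref{lem verify}. The residual
$T\hat\phi-\hat\phi$ has mean zero, so its $L^2$ norm is $\sd(\hT\phi-\phi)$.
This is at most $2\sd(\phi-\phi^*)$ by Proposition \ref{prop nonexp}. The last
inequality is Proposition \ref{prop errorbound}.

(b) Consider the Hilbert space $L^2(\nu)$ modulo constants, with norm $\sd$. By
Proposition \ref{prop nonexp}, $\hT$ is well defined and nonexpansive on the
dense subspace of bounded functions, so it extends to the whole space. By (a)
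and \eqref{eq lieder},
\[
  \sd(\psi_N-\phi^*)\le4\tau\sd(\hT\psi_N-\psi_N)
  \le\frac{8\tau}{N+1}\sd(\psi_0-\phi^*)\le\tfrac12\sd(\psi_0-\phi^*).
\]
As $\sd(\phi^*)\le b$, the bound on the loss follows from (a).

(c) This is Proposition \ref{prop nonexp}.

(d) Since $|\nu(\hat\phi)|=|\nu(T\hat\phi)|\le b$, we have $|t(\phi)|\le2b$ and
$|\hat\phi|\le3b$. Let $e=\hat\phi-\phi^*$ and $\beta=1-a(Z_1)$, where $a$ is
the multiplier of $\hat\phi,\phi^*$. Then $\beta=1$ when $|r(Z_1)|>4b$, so
$\bar\beta=\E\beta\ge p$. Balancing gives $\E[\beta e(V_1)]=0$. Therefore
\[
  \bar\beta^2\,\nu(e)^2=\Cov(\beta,e(V_1))^2
  \le\bar\beta(1-\bar\beta)\sd(e)^2 ,
\]
and so $\|e\|_2^2\le\sd(e)^2/p$. Now apply Proposition \ref{prop half}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor cont}]
The function \eqref{eq shift} is monotone and continuous in $t$, so its zero of
least modulus depends measurably on any parameter on which it depends
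measurably. By induction, $\hat\phi_y$ and $q^y_t$ are measurable in $y$.

For a measurable family $q^y\in\{\pm1\}$, put $p=\frac12\int_{-1}^1q^y\,dy$. Let
$\tilde q^y$ be the \emph{sorted} family, equal to $1$ for $y<p$ and to $-1$
otherwise. It has the same integral, and
$(q^y-\tilde q^y)(F'(y)-F'(p))\ge0$. With $\bar F=\frac12(F(1)+F(-1))$, this
gives
\[
  \tfrac12\int q^yF'(y)\,dy\ge\tfrac12\int\tilde q^yF'(y)\,dy=F(p)-\bar F .
\]
Let $g_y$ be the reward with forecast $r-F'(y)$. By the last display and the
triangle inequality, the reward \eqref{eq cont} is at least
\[
  \tfrac12\int g_y(Z_t,q_t^y,q_{t+1}^y)\,dy-\bar F,
\]
with equality if both families are sorted.

Apply Lemma \ref{lem verify} to $\hat\phi_y$, and call its constant $\Lambda_y$.
The iterates \eqref{eq cycle} stay in $[-b,b]$, so $|\hat\phi_y|\le3b$ as above.
By Theorem \ref{thm balanced}, $\epsilon_N\le c2^{-n}+6b/N$ for all $y$. Put
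$\bar\Lambda=\frac12\int\Lambda_y\,dy-\bar F$. Every policy for \eqref{eq cont}
is represented by sorted families, so it earns at most $\bar\Lambda+c2^{-n}$ on
average. The policy in the statement earns at least $\bar\Lambda-c2^{-n}$.
\end{proof}

\subsection{The delayed update}
We now work with the reward \eqref{eq multi}, which includes the linear Gaussian
model. All functions have at most linear growth, a property that $P_\mu$,
$\B_\mu$ and $\B$ preserve. Put $\Gamma=\max C-\min C$ and
$\operatorname{osc}h=\sup_{x,q,\tilde q}|h(x,q)-h(x,\tilde q)|$. Note that
$\operatorname{osc}\B h\le\Gamma$ for every $h$.

\begin{lemma}\label{lem doeblin}
Let $\mu_1,\dots,\mu_j$ be stationary policies.
\begin{enumerate}[label=(\alph*)]
\item If $j\ge k$, then $P_{\mu_1}\cdots P_{\mu_j}h$ is bounded.
\item For each $M$ there are $\epsilon\in(0,1]$ and a probability measure
$\kappa$, not depending on $j$ or the policies, with the following property. If
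$j\ge k+1$ and $\mu_j$ is greedy for some $h$ with $\operatorname{osc}h\le M$,
then the kernel $P_{\mu_1}\cdots P_{\mu_j}$ dominates $\epsilon\kappa$ from
every state.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t\ge k$, the vector $Z_t$ is standard Gaussian whatever the initial state.
So the function in (a) is bounded by $\E\max_q|h(Z_j,q)|$, a finite constant.

The forms $R_u$ are distinct, so at some point one of them, say $R_{\bar u}$, is
strictly the largest. By homogeneity, the open set
\[
  O=\{x:R_{\bar u}(x)>R_u(x)+M+\Gamma\text{ for all }u\ne\bar u\}
\]
is not empty. On $O$ the policy $\mu_j$ chooses $\bar u$ from every position,
and this policy acts at time $j-1\ge k$. So we may take
$\epsilon=\Prob(Z_k\in O)$, and for $\kappa$ the law of $(Z_{k+1},\bar u)$ given
$Z_k\in O$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop multi}]
\emph{Step 1: the synchronized update.} If $\mu,\tilde\mu$ are greedy for
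$h,\tilde h$, then
\begin{equation}\label{eq compare}
  P_{\tilde\mu}(h-\tilde h)\le\B h-\B\tilde h\le P_\mu(h-\tilde h).
\end{equation}
So applying $\B$ neither raises the supremum nor lowers the infimum of a
difference. By Lemma \ref{lem doeblin}(a), $\B^jh-\B^j\tilde h$ is bounded for
$j\ge k$. Iterate \eqref{eq compare} $k+1$ times, starting from
$\B h,\B\tilde h$, and use Lemma \ref{lem doeblin}(b) with $M=\Gamma$. This
shows that $\B^{k+2}$ is a strict contraction for the span. Hence there is an
$\ell\ge k$ such that
\begin{equation}\label{eq span}
  \spn(\B^\ell h-\B^\ell\tilde h)\le\tfrac12\spn(h-\tilde h)
  \quad\text{for all }h,\tilde h .
\end{equation}
Since $\B^{k+1}0-\B^k0$ is bounded, $\B$ preserves the set of functions at
bounded distance from $\B^k0$. Modulo constants, this set is complete for the
span. Banach's theorem gives $h^*$ and a constant $\lambda$ with
$\B h^*=h^*+\lambda$. By \eqref{eq span}, $\spn(\B^nh^0-h^*)\to0$ exponentially.

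The quantity $\E|h^*(Z_t,q_t)|$ is bounded in $t$. Summing the Bellman equation
along a trajectory therefore gives $J_\pi\le\lambda$ for all $\pi$. If $\mu$ is
greedy for $h$, then
\[
  \B_\mu h^*=\B h-P_\mu(h-h^*)\ge h^*+\lambda-\spn(h-h^*),
\]
and the same summation gives $J_\mu\ge\lambda-\spn(h-h^*)$. Taking $h=h^*$ shows
that $\lambda=\lambda^*$, and the bound on the loss follows.

\emph{Step 2: the delayed iterates stay bounded.} Additive constants affect
neither spans nor greedy policies. So we may assume that $\lambda^*=0$ and that
\eqref{eq delay} holds exactly. Put $\delta^n=h^{n+1}-h^n$. As $\mu^{n+1}$ is
greedy for $h^n$,
\begin{equation}\label{eq twostep}
  h^{n+1}\le\B h^n,\qquad h^{n+2}=\B h^n+P_{\mu^{n+1}}\delta^n .
\end{equation}
Subtracting, we get
\begin{equation}\label{eq incr}
  \delta^{n+1}\ge P_{\mu^{n+1}}\delta^n .
\end{equation}
Inequalities of this kind underlie the analysis of modified policy iteration in
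finite models; see van der Wal \cite{vdW}. By \eqref{eq incr} and Lemma
\ref{lem doeblin}(a), the sequence $L_n=\max(0,-\inf\delta^n)$ is nonincreasing,
and it is finite for $n\ge k$. For such $n$, induction on \eqref{eq twostep}
gives
\begin{equation}\label{eq sandwich}
  \B^ih^n-iL_n\le h^{n+2i}\le\B^{2i}h^n\qquad(i\ge0).
\end{equation}
Let $s_n=\spn(h^n-h^*)$. We have
$\sup(\B^{2\ell}h^n-h^*)\le\sup(\B^\ell h^n-h^*)$. So \eqref{eq sandwich} and
\eqref{eq span} yield
\begin{equation}\label{eq srec}
  s_{n+2\ell}\le\spn(\B^\ell h^n-h^*)+\ell L_n\le\tfrac12s_n+\ell L_n .
\end{equation}
The middle expression is finite. Hence $s_n$ is finite for $n\ge n_0=k+2\ell$,
and \eqref{eq srec} shows that $\sup_{n\ge n_0}s_n<\infty$.

\emph{Step 3: exponential decay.} Take $\epsilon,\kappa$ from Lemma
\ref{lem doeblin}(b) with $M=\Gamma+\sup_{n\ge n_0}s_n$, which bounds
$\operatorname{osc}h^n$ for $n\ge n_0$. Fix $n\ge n_0$ and put $N=n+34\ell$. For
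$n\le j<n+32\ell$ we have $\delta^j+L_n\ge0$ and $N-j\ge k+1$. By
\eqref{eq incr},
\[
  \delta^N+L_n\ge P_{\mu^N}\cdots P_{\mu^{j+1}}(\delta^j+L_n)
  \ge\epsilon\,\kappa(\delta^j+L_n).
\]
By \eqref{eq sandwich}, the sum of these $32\ell$ increments $\delta^j$ is
\[
  h^{n+32\ell}-h^n\ge\B^{16\ell}h^n-h^n-16\ell L_n\ge-s_n-16\ell L_n .
\]
Averaging over $j$, we obtain
\[
  L_N\le\Big(1-\frac\epsilon2\Big)L_n+\frac{\epsilon\,s_n}{32\ell}.
\]
Also $s_N\le2^{-17}s_n+2\ell L_n$ by \eqref{eq srec}. Thus
$W_n=\max\{L_n,\,s_n/(8\ell)\}$ satisfies $W_{n+34\ell}\le(1-\epsilon/4)W_n$ for
all $n\ge n_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm delayed}]
We have $\|\phi_h-\phi_{h^*}\|_\infty\le\frac12\spn(h-h^*)$. Taking $h=\B^n0$
and using Theorem \ref{thm main} shows that $\phi_{h^*}=\phi^*$. By Proposition
\ref{prop multi}, $e_n=\phi^n-\phi^*$ tends to zero uniformly and exponentially
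fast. With \eqref{eq Gphi}, this is the first assertion.

Now let the initial data be symmetric. Since $\rho_{k-1}\ne0$, equality in
\eqref{eq policy} holds only on a null set. By induction the symmetries of $h^n$
and $\mu^n$ persist almost everywhere, so $\nu(e_n)=0$. From here on we take $n$
so large that all the errors involved are bounded. For the synchronized update,
Proposition \ref{prop half} completes the proof.

For the delayed update, put $A^n(x)=r(x)+\phi^n(x')$. The policy $\mu^n$ keeps
the position when $-b\le A^{n-1}<b$. Otherwise it sends both positions to the
same one. Hence $\phi^{n+1}(v)=\E_vD^{n+1}(Z_1)$, where
\begin{equation}\label{eq D}
  D^{n+1}=\chi(A^{n-1})+\one\{-b\le A^{n-1}<b\}\,(A^n-A^{n-1}).
\end{equation}
The difference $D^{n+1}-\chi(A^n)$ is at most $|e_n-e_{n-1}|(x')$ in modulus. It
vanishes unless $b$ or $-b$ lies between $A^{n-1}$ and $A^n$. For fixed $x'$,
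that condition confines $x_{k-1}$ to two intervals of length
$|e_n-e_{n-1}|(x')/|\rho_{k-1}|$. The Gaussian density is below $\frac12$, so
\[
  \|\phi^{n+1}-T\phi^n\|_1\le\eta_n\big(\|e_n\|_1+\|e_{n-1}\|_1\big),\qquad
  \eta_n=\frac{\|e_n-e_{n-1}\|_\infty}{|\rho_{k-1}|}.
\]
The numbers $\eta_n$ are summable by the first assertion. Proposition
\ref{prop half} and the nonexpansiveness of $T$ in $L^1$ give
\[
  \|e_{n+w}\|_1\le\tfrac12\|e_n\|_1
  +\sum_{j=n}^{n+w-1}\eta_j\big(\|e_j\|_1+\|e_{j-1}\|_1\big).
\]
For $y_n=2^{n/w}\|e_n\|_1$ this implies
\[
  y_{n+w}\le\Big(1+6\sum_{j=n}^{n+w-1}\eta_j\Big)\max_{n-1\le j<n+w}y_j .
\]
The product of these factors over $n$ converges, so $y_n$ is bounded.

It remains to pass to the uniform norm. Let $A^*(x)=r(x)+\phi^*(x')$, let $I$ be
the indicator in \eqref{eq D}, and let $a$ be the multiplier of
$\phi^{n-1},\phi^*$. Then $D^{n+1}-\chi(A^*)=Ie_n+(a-I)e_{n-1}$, and so
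\[
  |e_{n+1}(v)|\le\E_v\big[\,|e_n(V_1)|+|e_{n-1}(V_1)|\,\big].
\]
We iterate this $w$ times and use that $V_w$ has law $\nu$. The result is
\[
  \|e_n\|_\infty\le2^w\max_{n-2w\le j\le n-w}\|e_j\|_1=O(2^{-n/w}),
\]
and \eqref{eq Gphi} completes the proof.
\end{proof}

\end{document}
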